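\documentclass{amsart}

\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Acov}{\mathbf{Acov}}

\begin{document}

\title[Asymptotic normality under classical and Berkson errors]
{A short proof of nondegenerate asymptotic normality in polynomial regression with classical and Berkson errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Liubimov and Kukush states that, in polynomial regression with both classical and Berkson errors, the Corrected Score estimators are jointly asymptotically normal with a nonsingular covariance matrix. A short proof is given under the same assumptions. The estimator is the image of a sample mean under a diffeomorphism, so a singular limit would mean a relation $A(w)+B(w)y+cy^2=0$ between the two observed variables. Counting roots excludes such a relation. We also find the exact rank of the covariance matrix when the error in response is nonzero, and we correct and reprove two accompanying theorems on asymptotic independence.
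\end{abstract}

\maketitle

\section{Introduction and setup}

Fix $d\ge1$ and let $P(z)=\beta_0+\beta_1z+\ldots+\beta_dz^d$ have unknown coefficients. The subject of this note is the structural model
$$y=P(\xi)+\varepsilon,\qquad w=x+\delta,\qquad \xi=x+u.$$
Only the pair $(w,y)$ is observed. The variables $\delta$, $u$, and $\varepsilon$ are the classical error, the Berkson error, and the error in response. We keep the assumptions of Liubimov \& Kukush (2026) \cite{LK}, with their numbering.

\begin{enumerate}[label=(\roman*)]
\item $x,\delta,u,\varepsilon$ are mutually independent.
\item The three errors are centered, and $\E x^{2d}$, $\E\delta^{2d}$, $\E u^{2d}$, $\E\varepsilon^2$ are finite.
\item The numbers $\E\delta^r$ and $\E u^r$, $r\le 2d$, are known.
\item The support of $x$ has at least $d+1$ points.
\end{enumerate}
The parameter to be estimated is $\theta=(m_x,\beta,\sigma_\varepsilon^2)\in\R^{3d+2}$, where $m_x=(\E x,\ldots,\E x^{2d})$, $\beta=(\beta_0,\ldots,\beta_d)$, and $\sigma^2_\varepsilon=\E\varepsilon^2$.

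The linear case was treated by Yakovliev \& Kukush (2021) \cite{YK}. For general $d$, an estimator of $\theta$ was built in \cite{LK} from the polynomials of Cheng \& Schneeweiss (1998) \cite{CS}. The main result there, Theorem 3.1, says that this estimator is asymptotically normal with a nonsingular asymptotic covariance matrix (ACM). Its proof takes normality from a general theorem on estimating equations. For nonsingularity it conditions the estimating function on $(\delta,\varepsilon)$, identifies the leading monomials of the components, applies a lemma on linear independence of $3d+1$ monomials, and treats the variance component separately.

Our aim is to prove the same theorem without any of these steps. For normality we use the textbook argument for moment estimators \cite[Section 4.1]{vdV}. In polynomial models with classical error only, the moment point of view appears in Hausman et al.\ (1991) \cite{HNIP} and Hall \& Ma (2007) \cite{HM}. The main simplification is in the proof of nonsingularity. The map from sample moments to estimates is invertible, so the question concerns only the support of $(w,y)$, and there it is settled by counting roots of polynomials in one variable.

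Section 2 writes the estimator as a function of one sample mean. The main theorem is proved in Subsection 3.1, and nothing after that proof is needed for it. Subsection 3.2 applies the same representation to asymptotic independence, and Section 4 sums up.

Throughout, tuples are read as column vectors, $\T$ marks a transpose, and $U^{-\T}=(U^{-1})^\T$. Square matrices of order $d+1$ are indexed by $0,\ldots,d$. A bar denotes the average over $n$ independent copies of $(w,y)$, and $\Acov$ denotes an entry of the ACM. We put $\rho(z)=(1,z,\ldots,z^d)$, so that $P(z)=\rho(z)^\T\beta$.

\section{Consistent estimation by sample moments}

\subsection{The estimators}
Define $t_0=1$ and
$$t_r(z)=z^r-\sum_{j<r}\binom rj\E[\delta^{r-j}]\,t_j(z),\qquad 1\le r\le 2d.$$
By induction, $t_r$ is monic of degree $r$ and $\E\,t_r(z+\delta)=z^r$. Let $U$ be the lower triangular matrix with entries $\binom ij\E u^{i-j}$, $0\le j\le i\le d$. Its diagonal entries equal $1$. For $m=(m_1,\ldots,m_{2d})$ and $m_0=1$ put
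$$H(m)=(m_{i+j})_{0\le i,j\le d},\qquad
K(m)=\Bigg(\sum_{l=0}^{i+j}\binom{i+j}{l}\E[u^{i+j-l}]\,m_l\Bigg)_{0\le i,j\le d}.$$
With $h=y\,(t_0(w),\ldots,t_d(w))$, the Corrected Score estimator $\widehat\theta=(\widehat m,\widehat\beta,\widehat\sigma^2_\varepsilon)$ of \cite{LK} is
\begin{equation}\label{eq:est}
\widehat m=\big(\overline{t_r(w)}\big)_{r=1}^{2d},\qquad
\widehat\beta=U^{-\T}H(\widehat m)^{-1}\,\overline h,\qquad
\widehat\sigma^2_\varepsilon=\overline{y^2}-\widehat\beta^{\,\T}K(\widehat m)\widehat\beta .
\end{equation}
Since $H$ and $K$ are affine, $H(\widehat m)$ and $K(\widehat m)$ are the matrices written there as $\overline{T(w)}$ and $\overline{G(w)}$. When $H(\widehat m)$ is singular, give $\widehat\beta$ any fixed value.

\subsection{The moment map}
Formulas \eqref{eq:est} involve the data only through the average of
$$Z=Z(w,y)=\big(t_1(w),\ldots,t_{2d}(w),\ yt_0(w),\ldots,yt_d(w),\ y^2\big).$$
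Let $\Omega\subset\R^{2d}\times\R^{d+1}\times\R$ be the open set of triples whose first entry $m$ has $\det H(m)\ne0$. The polynomial map
$$\Phi(m,\gamma,s)=\big(m,\ H(m)U^\T\gamma,\ s+\gamma^\T K(m)\gamma\big)$$
is a bijection of $\Omega$, with the smooth inverse
$$F(m,\eta,q)=\big(m,\ \gamma,\ q-\gamma^\T K(m)\gamma\big),\qquad \gamma=U^{-\T}H(m)^{-1}\eta .$$
Thus \eqref{eq:est} says that $\widehat\theta=F(\overline Z)$ whenever $\overline Z\in\Omega$.

\begin{lemma}\label{lem}
Under (i)--(iv), $\E Z\in\Omega$ and $F(\E Z)=\theta$.
\end{lemma}

\begin{proof}
The vector $Z$ is integrable by (ii). Put $X=(x,\ldots,x^{2d})$. Then $\rho(x)\rho(x)^\T=H(X)$, and the binomial formula gives $\E[\rho(\xi)\mid x]=U\rho(x)$ and $\E[\rho(\xi)\rho(\xi)^\T\mid x]=K(X)$. Averaging $Z$ first over $\delta$ and then over $(u,\varepsilon)$, we get
\begin{equation}\label{eq:cond}
\E[Z\mid x]=\E\big[(X,\ y\rho(x),\ y^2)\mid x\big]=\Phi(X,\beta,\sigma^2_\varepsilon).
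\end{equation}
As $\Phi$ is affine in $m$, it follows that $\E Z=\Phi(\theta)$. Finally, $\theta\in\Omega$, because (iv) gives $a^\T H(m_x)a=\E(a^\T\rho(x))^2>0$ for $a\ne0$.
\end{proof}

By the strong law of large numbers, almost surely $\overline Z\in\Omega$ for all large $n$, and $\widehat\theta\to\theta$.

\section{Asymptotic normality and asymptotic independence}

\subsection{Asymptotic normality}
The theorem uses two further conditions from \cite{LK}.
\begin{enumerate}[label=(\roman*),start=5]
\item $\E x^{4d}$, $\E\delta^{4d}$, $\E u^{4d}$, $\E\varepsilon^4$ are finite.
\item There are at least $2d$ nonzero points in the support of $\delta$ and at least three points in the support of $\varepsilon$.
\end{enumerate}
We need the central limit theorem and the delta method \cite[Theorem 3.1]{vdV}. The latter states that if $\sqrt n(\zeta_n-z)\xrightarrow{d}\zeta$ and a map $F$ is differentiable at $z$, then $\sqrt n(F(\zeta_n)-F(z))\xrightarrow{d}F'(z)\zeta$.

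\begin{theorem}[{\cite[Theorem 3.1]{LK}}]\label{thm:main}
Under (i)--(v),
$$\sqrt n\,(\widehat\theta-\theta)\xrightarrow{d}\mathcal N_{3d+2}(0,\Sigma).$$
If (vi) holds too, then $\Sigma$ is nonsingular.
\end{theorem}

\begin{proof}
By (v), $\E w^{4d}$ and $\E y^4$ are finite, so $Z$ is square integrable. Lemma \ref{lem}, the central limit theorem for $\overline Z$, and the delta method give the convergence, with
\begin{equation}\label{eq:sigma}
\Sigma=J\,\Cov(Z)\,J^\T,\qquad J=F'(\E Z)=\Phi'(\theta)^{-1}.
\end{equation}

Assume (vi). Since $J$ is invertible, we must show that $v^\T Z$ is a.s.\ constant only for $v=0$. Write $v=(a_1,\ldots,a_{2d},b_0,\ldots,b_d,c)$ and call the constant $-a_0$. With $A=\sum_{r=0}^{2d}a_rt_r$ and $B=\sum_{r=0}^{d}b_rt_r$, we have
\begin{equation}\label{eq:rel}
A(w)+B(w)\,y+c\,y^2=0\quad\text{a.s.}
\end{equation}
The error $\varepsilon$ is independent of $(w,\xi)$. Hence, given $(w,\xi)$, the law of $y=P(\xi)+\varepsilon$ has at least three support points. A polynomial of degree at most two with three roots is zero, so $c=0$ and $A(w)=B(w)=0$ a.s.

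Take support points $p<p'$ of $x$ and $z_1<\ldots<z_{2d}$ of $\delta$. By independence,
$$p+z_1<\ldots<p+z_{2d}<p'+z_{2d}$$
are $2d+1$ support points of $w$. They are roots of $A$ and $B$, whose degrees are at most $2d$, so $A=B=0$. As $\deg t_r=r$, this gives $v=0$.
\end{proof}

\begin{remark}
The point $p'+z_{2d}$ covers a case that the argument in \cite{LK} misses. Condition (vi) allows $\delta$ to take exactly $2d$ values. The centered functions of $\delta$ then form a space of dimension $2d-1$. So the $2d$ variables $\E[t_r(w)\mid\delta]-\E x^r$ are linearly dependent, whereas that argument needs their linear independence. For $d=1$ and $\delta=\pm1$ they are $\delta$ and $2\delta\,\E x$.
\end{remark}

Relation \eqref{eq:rel} also shows what happens without (vi).

\begin{proposition}\label{prop:rank}
Assume (i)--(v) and $\sigma^2_\varepsilon>0$, and let $N\le\infty$ be the number of support points of $w$. Put $\chi=1$ if $\varepsilon$ takes exactly two values and, in addition, either $P$ is constant or $\delta=u=0$. Put $\chi=0$ otherwise. Then
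$$\dim\ker\Sigma=\max\{0,\,2d+1-N\}+\chi .$$
\end{proposition}

\begin{proof}
By \eqref{eq:sigma}, $\ker\Sigma$ is isomorphic to the space of triples $(A,B,c)$ satisfying \eqref{eq:rel} with $\deg A\le2d$ and $\deg B\le d$. If $c=0$, two support points of $\varepsilon$ suffice to give $A(w)=B(w)=0$ a.s. Since $N\ge d+1$ by (iv), this means that $B=0$ and that $A$ vanishes on the support of $w$. Such triples form a space of dimension $\max\{0,2d+1-N\}$.

It remains to check that a triple with $c=1$ exists exactly when $\chi=1$. If one exists, then $\varepsilon$ takes just two values $\alpha_1,\alpha_2$. Summing the two roots of \eqref{eq:rel} gives
$$2P(x+u)+\alpha_1+\alpha_2=-B(x+\delta)\quad\text{a.s.}$$
Fix any support points of $u$ and $\delta$. By (i) and (iv), the two sides agree at $d+1$ values of $x$, so they coincide as polynomials in $x$. If $P$ is nonconstant, then so is $B$. Distinct shifts of a nonconstant polynomial are distinct, so in this case $u$ and $\delta$ each have a single support point, which is $0$ by (ii). Hence $\chi=1$.

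Conversely, if $\chi=1$, then $y=P(w)+\varepsilon$, and $(y-P(w)-\alpha_1)(y-P(w)-\alpha_2)=0$ is a relation with $c=1$.
\end{proof}

\subsection{Asymptotic independence}
Two components of $\widehat\theta$ are called \emph{asymptotically independent} if their entry of $\Sigma$ vanishes whatever the model parameters are. Theorems 3.2 and 3.3 of \cite{LK} concern the pairs containing $\widehat m_1=\overline w$, under the following condition.
\begin{enumerate}[label=(\roman*),start=7]
\item For $r\le2d$, $\E\delta^r$ equals the $r$th moment of $\mathcal N(0,\sigma_\delta^2)$.
\end{enumerate}
Their conclusions require one more hypothesis, on $\kappa:=\E\delta^{2d+1}$; see Remark \ref{rem:skew}. With it, both follow from a shift of $w$ and Stein's identity \cite{Stein}.

\begin{theorem}\label{thm:ind}
Assume (i)--(v), (vii), and $\kappa=0$. With $\beta_{d+1}=0$,
$$\Acov[\widehat\beta_i,\widehat m_1]=-(i+1)\,\beta_{i+1}\,\sigma^2_\delta\quad(0\le i\le d),\qquad
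\Acov[\widehat\sigma^2_\varepsilon,\widehat m_1]=0 .$$
Thus $\widehat m_1$ is asymptotically independent of $\widehat\beta_d$ and of $\widehat\sigma^2_\varepsilon$. If $\sigma^2_\delta>0$, it is not asymptotically independent of any $\widehat\beta_i$ with $i<d$.
\end{theorem}

\begin{proof}
We let $\kappa$ be arbitrary until the last line, and write $*$ for an $m$-block whose value is not needed. The first row of $J$ is $(1,0,\ldots,0)$ and $t_1(w)=w$. So the first column of $\Sigma$ is
$$J\,\Cov(Z,w)=J\,\Cov(Z,x)+J\,\E[\delta Z].$$
By \eqref{eq:cond}, $\E[Z\mid x]-\E Z=\Phi'(\theta)(X-m_x,0,0)$. Hence $J\,\Cov(Z,x)=(*,0,0)$.

Let $f$ be a polynomial of degree at most $2d$, with coefficient $a$ at $z^{2d}$. Checking monomials, we obtain from (vii) Stein's identity with a remainder:
$$\E[\delta f(\delta)]=\sigma^2_\delta\,\E f'(\delta)+\kappa a .$$
Apply it to $Z(x+\delta,y)$ conditionally on $(x,y)$. The only component of degree $2d$ in $\delta$ is $t_{2d}(x+\delta)$, and it is monic. With $e_{2d}$ the corresponding basis vector,
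$$\E[\delta Z]=\sigma^2_\delta\,\frac{d}{d\tau}\,\E Z(w+\tau,y)\Big|_{\tau=0}+\kappa\,e_{2d};$$
the expectation being differentiated is a polynomial in $\tau$.

The pair $(w+\tau,y)$ obeys our model with the same errors, the latent variable $x+\tau$, and the regression polynomial $P(z-\tau)$. By Lemma \ref{lem}, $F(\E Z(w+\tau,y))=(*,\beta(\tau),\sigma^2_\varepsilon)$, where $\beta(\tau)$ lists the coefficients of $P(z-\tau)$. Differentiating at $\tau=0$, we find that the first column of $\Sigma$ equals
\begin{equation}\label{eq:column}
\big(*,\ -\sigma^2_\delta\,(\beta_1,2\beta_2,\ldots,d\beta_d,0),\ 0\big)+\kappa\,Je_{2d}.
\end{equation}
Now put $\kappa=0$.
\end{proof}

\begin{remark}\label{rem:skew}
The hypothesis $\kappa=0$ cannot be dropped. Write $Je_{2d}=(*,\dot\gamma,\dot s)$, $H=H(m_x)$, and $K=K(m_x)$. The variable $m_{2d}$ occurs only in the $(d,d)$ entries of $H(m)$ and $K(m)$, with coefficient one. Differentiating the definition of $F$ in $m_{2d}$ therefore gives
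$$HU^\T\dot\gamma=-(0,\ldots,0,\beta_d),\qquad \dot s=-\beta_d^2-2\beta^\T K\dot\gamma .$$
So under (i)--(v) and (vii), formula \eqref{eq:column} yields
$$\Acov[\widehat\beta_d,\widehat m_1]=-\kappa\,\beta_d\,(H^{-1})_{dd},\qquad\text{where } (H^{-1})_{dd}>0 .$$
If $u=0$, then $U=I$ and $K=H$, and it also yields $\Acov[\widehat\sigma^2_\varepsilon,\widehat m_1]=\kappa\beta_d^2$.

For example, let $d=1$, $\beta_1=1$, $u=0$, let $x$ and $\varepsilon$ be standard normal, and let $\delta+1$ be standard exponential. Then (i)--(vii) hold, $\kappa=2$, and the two covariances are $-2$ and $2$. Hence Theorems 3.2 and 3.3 and Remark 1 of \cite{LK} need the extra hypothesis. The Hermite orthogonality used in their proofs includes the equality $\E[t_1(\delta)t_{2d}(\delta)]=0$, but under (vii) this expectation is $\kappa$.
\end{remark}

\section{Conclusion}

The Corrected Score estimator is a smooth invertible function of $3d+2$ sample moments. The main theorem of \cite{LK} therefore follows, under its original assumptions, from the delta method and two counts of roots, one in $y$ and one in $w$. The same representation gives the rank of the ACM whenever $\sigma^2_\varepsilon>0$. In particular, if $\varepsilon$ has at least three support points, the ACM is nonsingular exactly when $w$ has at least $2d+1$. Under (vii), the asymptotic independence of $\overline w$ from $\widehat\beta_d$ and $\widehat\sigma^2_\varepsilon$ holds when $\E\delta^{2d+1}=0$ and can fail otherwise.

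\end{document}
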